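# A short proof of an oracle inequality for penalized least squares with binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$ and estimate $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ by penalized least squares. The models are countably many classes of $[0,1]$-valued functions with finite expected empirical covering numbers. We give a short proof of a known oracle inequality for the empirical squared error, with leading constant $5/3$. The proof rests on one identity, obtained by shrinking the estimator towards $\eta$ and reflecting its competitor through $\eta$. It also gives a better tail bound and allows half the penalty.

## 1. Introduction

A predicted label is more useful when it comes with an estimate of the probability that it is right. This leads to the problem of estimating $\eta$, and a natural method is to minimize

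$$S_n(f)=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2$$

over a class of functions, which need not contain $\eta$. We measure the error of $f$ by

$$L(f)=\|f-\eta\|_n^2=\frac1n\sum_{i=1}^n(f-\eta)^2(X_i).$$

When several classes $\mathcal F_1,\mathcal F_2,\dots$ are available, one chooses among them by adding a penalty $p_k$ to $S_n$.

Let $N_k$ be the expected empirical $L_1$ covering number of $\mathcal F_k$ at scale $1/n$. Take weights $\xi_k\ge0$ with $\Sigma=\sum_ke^{-\xi_k}<\infty$, and put $p_k=\frac4n(\log N_k+\xi_k)$. The main theorem of [HW], its Theorem 3.1, says that the penalized estimator satisfies, for $\delta>0$,

$$\mathbb P\Big\{L(\hat\eta)\ge\frac53\inf_{k}\Big[\inf_{g\in\mathcal F_k}L(g)+p_k\Big]+\delta\Big\}\le \Sigma\, e^{3/4}\,\frac{e^{-n\delta/8}}{1-e^{-3n\delta/16}}.\tag{1.1}$$

We prove (1.1) with the smaller right side $\Sigma\,e^{3/4}e^{-3n\delta/16}$.

Several digits are illegible in our copy of [HW]. We restored $5/3$, $4$, $3/4$ and $3/16$ by retracing its proof and matching the legible digits. Our Theorem 3.1 does not depend on this reading: it gives a bound for arbitrary nonnegative penalties and every leading constant above one.

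The proof in [HW] peels each model into shells, bounds the distance to a competitor on each shell, and sums Hoeffding tails. Peeling is known to be avoidable. The shortest routes we know are complexity regularization (Barron, 1991) and the offset method (Liang, Rakhlin and Sridharan, 2015, Lemma 5). Applied here, they bound the noise along $f-g$, where $g$ is the competitor, at the price of a variance or offset term. That term must then be compared with the two losses and absorbed, and the exponential parameter must be tuned to permit this.

Our proof has no such comparison, because $f-g$ never appears. The identity (2.3) expresses the oracle inequality exactly in terms of two quantities, one involving only the estimator and the other only the competitor. Both are controlled by the parameter-free bound (2.2), which says that a fixed function seldom fits the data much better than $\eta$. The Cauchy–Schwarz inequality then finishes the proof. Only one of its two factors needs a covering, so covering numbers enter under a square root.

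The ingredients have precedents. Inequality (2.2) is a form of Hoeffding's (1963) lemma, and it is the central condition of van Erven et al. (2015) with $\eta$ as reference. Russo and Van Roy (2013) combine such a bound with a covering in well-specified models. Averaging an estimator with the truth is familiar from likelihood theory (van de Geer, 2000), and here it produces an offset process centred at $\eta$. Summing exponential moments against penalty weights follows Barron and Cover (1991) and Zhang (2006). Our contribution is the pairing of shrinkage with reflection, and the resulting proof.

Section 2 treats one model and Section 3 treats model selection. Section 4 contains a lemma needed only for an additional corollary on the integrated error. We do not revisit the refinements in [HW] for convex classes and linear spaces.

## 2. An oracle inequality

Write $\mu$ for the law of $X_1$, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\mathbb E_X$ for expectation given the covariates. All models consist of $[0,1]$-valued functions. As in [HW], estimators, nets and infima are assumed measurable.

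For a model $\mathcal F$, let $\mathcal F^\circ\subset\mathcal F$ be a smallest set, chosen from the covariates alone, such that each $f\in\mathcal F$ has an $h\in\mathcal F^\circ$ with $n^{-1}\sum_i|f-h|(X_i)\le1/n$. Assume $N=\mathbb E|\mathcal F^\circ|<\infty$. Let $\hat\eta\in\mathcal F$ satisfy

$$S_n(\hat\eta)\le S_n(g)+1/n\qquad\text{for all }g\in\mathcal F.\tag{2.1}$$

**Theorem 2.1.** *For $0<\theta<1$,*

$$\mathbb E\exp\Big\{\theta n\Big[(1-\theta)L(\hat\eta)-(1+\theta)\inf_{g\in\mathcal F}L(g)\Big]\Big\}\le e^{3\theta}\sqrt N.$$

*Proof.* For a real-valued function $f$, put $u_i=(f-\eta)(X_i)$ and $\varepsilon_i=Y_i-\eta(X_i)$. The gain in fit of $f$ over the truth is

$$G(f)=n\{S_n(\eta)-S_n(f)\}=\sum_{i=1}^n(2\varepsilon_iu_i-u_i^2).$$

Recall Hoeffding's lemma, $\log\mathbb E_Xe^{s\varepsilon_i}\le s^2/8$. It holds because the left side and its derivative vanish at $s=0$, while its second derivative is a Bernoulli variance and so is at most $1/4$. Taking $s=4u_i$ and using independence gives

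$$\mathbb E_Xe^{2G(f)}\le1\tag{2.2}$$

for every real-valued $f$ that does not depend on the labels.

Set $f_t=\eta+t(f-\eta)$ for $t\in\mathbb R$. Replacing $u_i$ by $tu_i$ shows that $G(f_t)=tG(f)+t(1-t)nL(f)$. Adding the cases $(f,\theta)$ and $(g,-\theta)$ gives the identity

$$G(f_\theta)+G(g_{-\theta})=\theta n\big[(1-\theta)L(f)-(1+\theta)L(g)+S_n(g)-S_n(f)\big].\tag{2.3}$$

For $f\in\mathcal F$, the function $f_\theta$ takes values in $[0,1]$, where the squared loss is $2$-Lipschitz. Moving $f$ to its net point therefore changes $G(f_\theta)$ by at most $2\theta$. By (2.2),

$$\mathbb E_X\sup_{f\in\mathcal F}e^{2G(f_\theta)}\le e^{4\theta}\sum_{h\in\mathcal F^\circ}\mathbb E_Xe^{2G(h_\theta)}\le e^{4\theta}|\mathcal F^\circ|.\tag{2.4}$$

Now fix $g\in\mathcal F$. Use (2.1) and (2.3), and then Cauchy–Schwarz with (2.4) and (2.2):

$$\mathbb E_Xe^{\theta n[(1-\theta)L(\hat\eta)-(1+\theta)L(g)]}\le e^\theta\,\mathbb E_X\big[e^{G(\hat\eta_\theta)}e^{G(g_{-\theta})}\big]\le e^{3\theta}|\mathcal F^\circ|^{1/2}.$$

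Given the covariates, $L(g)$ is a constant, so we may replace it by its infimum. Finally, $\mathbb E|\mathcal F^\circ|^{1/2}\le\sqrt N$. ∎

The choice $\theta=a/(2+a)$ gives leading constant $1+a$, for any $a>0$. At $\theta=1/4$, the inequalities of Markov and Jensen give the following.

**Corollary 2.2.** *For $\delta>0$,*

$$\mathbb P\Big\{L(\hat\eta)\ge\frac53\inf_{g\in\mathcal F}L(g)+\delta\Big\}\le\sqrt N\,e^{3/4}e^{-3n\delta/16},$$

*and*

$$\mathbb EL(\hat\eta)\le\frac53\inf_{g\in\mathcal F}\|g-\eta\|^2+\frac4n+\frac{8\log N}{3n}.$$

The corresponding remainder in [HW] is $6/n+8\log(9N)/n$.

## 3. Model selection

Consider models $\mathcal F_1,\mathcal F_2,\dots$, with nets $\mathcal F_k^\circ$ as above and $N_k=\mathbb E|\mathcal F_k^\circ|<\infty$. Let $p_k\ge0$ be deterministic penalties. Suppose that $\hat k$ and $\hat\eta\in\mathcal F_{\hat k}$ satisfy

$$S_n(\hat\eta)+p_{\hat k}\le S_n(g)+p_j+1/n\qquad\text{for all }j\text{ and }g\in\mathcal F_j.\tag{3.1}$$

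Below, $\inf_{j,g}$ runs over all such pairs.

**Theorem 3.1.** *For $0<\theta<1$,*

$$\mathbb E\exp\Big\{\theta n\Big[(1-\theta)L(\hat\eta)-\inf_{j,g}\{(1+\theta)L(g)+p_j\}\Big]\Big\}\le e^{3\theta}\Big(\sum_kN_ke^{-2\theta np_k}\Big)^{1/2}.$$

*Proof.* Fix $j$ and $g\in\mathcal F_j$. By (2.3) and (3.1),

$$\theta n\big[(1-\theta)L(\hat\eta)-(1+\theta)L(g)-p_j\big]\le\theta+\big[G(\hat\eta_\theta)-\theta np_{\hat k}\big]+G(g_{-\theta}).\tag{3.2}$$

Summing (2.4) over the models gives

$$\mathbb E_Xe^{2[G(\hat\eta_\theta)-\theta np_{\hat k}]}\le e^{4\theta}W,\qquad W=\sum_k|\mathcal F_k^\circ|e^{-2\theta np_k}.$$

By Cauchy–Schwarz and (2.2), the exponential of the left side of (3.2) has conditional mean at most $e^{3\theta}\sqrt W$. Given the covariates, $(1+\theta)L(g)+p_j$ is a constant, so we may replace it by its infimum. Now use $\mathbb E\sqrt W\le\sqrt{\mathbb EW}$. ∎

**Corollary 3.2.** *Let $p_k=\frac cn(\log N_k+\xi_k)$, where $c\ge2$, $\xi_k\ge0$ and $\Sigma=\sum_ke^{-\xi_k}<\infty$. For $\delta>0$,*

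$$\mathbb P\Big\{L(\hat\eta)\ge\inf_{j,g}\Big[\frac53L(g)+\frac43p_j\Big]+\delta\Big\}\le\Sigma^{c/4}e^{3/4}e^{-3n\delta/16},\tag{3.3}$$

*and*

$$\mathbb EL(\hat\eta)\le\inf_{j,g}\Big[\frac53\|g-\eta\|^2+\frac43p_j\Big]+\frac4n+\frac{4c\log\Sigma}{3n}.$$

*In particular, the case $c=4$ of (3.3) implies (1.1).*

*Proof.* Take $\theta=1/4$. Since $N_k\ge1$ and $c/2\ge1$,

$$\sum_kN_ke^{-np_k/2}\le\sum_ke^{-c\xi_k/2}\le\Sigma^{c/2}.$$

Markov's inequality gives (3.3). Jensen's inequality and $\mathbb EL(g)=\|g-\eta\|^2$ give the bound on the mean. ∎

A remark in [HW] trades a smaller penalty constant for a worse tail exponent. In (3.3) the constant can be lowered to $2$ with no change in the exponent or in the factor $5/3$.

The corollary remains true, with the same proof, if the penalty uses an upper bound for $N_k$. For VC-graph classes there are such bounds that are polynomial in $n$ and free of $\mu$ (van der Vaart and Wellner, 1996, Section 2.6).

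The same argument controls the error at a new covariate. Let $X_1',\dots,X_n'$ be an independent sample from $\mu$, and let $L'$ be the analogue of $L$ for this sample. Let $\mathcal F_k^*\subset\mathcal F_k$ be a smallest $1/n$-net for the empirical $L_1$ norm of all $2n$ covariates, chosen without regard to their order.

**Corollary 3.3.** *Assume (3.1) and $K=\sum_ke^{-np_k/2}\,\mathbb E|\mathcal F_k^*|<\infty$. For $\delta>0$,*

$$\mathbb P\Big\{\|\hat\eta-\eta\|^2\ge\inf_{j,g}\Big[\frac52L(g)+2p_j\Big]+\delta\Big\}\le\sqrt K\,e^{5/4}e^{-n\delta/8}.$$

*Proof.* Put $H(f)=\frac n4L'(f)-\frac{3n}8L(f)$. Take $\theta=1/4$ in (3.2) and add $H(\hat\eta)/2$ to both sides:

$$\frac n8\Big[L'(\hat\eta)-\frac52L(g)-2p_j\Big]\le\frac14+\frac12\Big[2G(\hat\eta_{1/4})+H(\hat\eta)-\frac n2p_{\hat k}\Big]+G(g_{-1/4}).$$

The quantity $2G(f_{1/4})+H(f)=\frac12G(f)+\frac n4L'(f)$ is $1$-Lipschitz in each of the $2n$ values of $f$. It therefore changes by at most $2$ on passing to a net point. Condition on both sets of covariates. Cauchy–Schwarz and (2.2) bound the conditional mean of the exponential of the left side by $e^{5/4}\sqrt{W^*}$, where

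$$W^*=\sum_ke^{-np_k/2}\sum_{h\in\mathcal F_k^*}e^{H(h)}.$$

Pass to the infimum over $(j,g)$ and take expectations. Lemma 4.1 below gives $\mathbb EW^*\le K$. Jensen's inequality in the second sample lets us replace $L'(\hat\eta)$ by $\|\hat\eta-\eta\|^2$. Markov's inequality completes the proof. ∎

## 4. A technical result

Like the last section of [HW], the following lemma exchanges points between the two samples.

**Lemma 4.1.** *Let $\mathcal A$ be a finite set of $[0,1]$-valued functions that depends on the $2n$ covariates but not on their order. With $H$ as above, $\mathbb E\sum_{h\in\mathcal A}e^{H(h)}\le\mathbb E|\mathcal A|$.*

*Proof.* Exchanging $X_i$ and $X_i'$ for any set of indices changes neither $\mathcal A$ nor the law of the covariates. For $h\in\mathcal A$, put $a_i=(h-\eta)^2(X_i)$ and $b_i=(h-\eta)^2(X_i')$. The average of $e^{H(h)}$ over all $2^n$ exchanges is

$$\prod_{i=1}^n\frac{e^{b_i/4-3a_i/8}+e^{a_i/4-3b_i/8}}2.$$

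Each factor is convex in $(a_i,b_i)\in[0,1]^2$. Its values at the corners are $1$, $e^{-1/8}$ and $(e^{1/4}+e^{-3/8})/2<0.99$. Hence the product is at most $1$. ∎

## References

[HW] The source note on least squares estimation of conditional probabilities and model selection. Our copy has no title or byline. From memory, we identify it as N. Hengartner and M. Wegkamp, *A note on model selection procedures in nonparametric classification*, preprint, about 1999.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 561–576. Kluwer.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*. arXiv:1502.06134.

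Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 1793–1861. arXiv:1507.02592.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52, 1307–1321.
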